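# Langevin Sampling with the Log-Uniform Prior Converges, but not to a Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-uniform prior of variational dropout is known to give an improper posterior [6]. That posterior still has a log-density gradient almost everywhere, so one can run stochastic gradient Langevin dynamics (SGLD) on it. We ask what the sampler returns. Under standard smoothness and dissipativity assumptions, in any dimension and with minibatches, its law converges in total variation as the step size vanishes. The limit is proper and does not depend on the initialisation or the schedule. It is not sparse and has no mean. For a Gaussian observation at zero, its density is proportional to the Dawson ratio which [6] obtained as the gradient of the variational dropout penalty. The convergence theorem also covers weaker poles with proper posteriors, for which SGLD is therefore inconsistent. In logistic regression without weight decay, the sampler escapes to infinity. All of these effects arise because the gradient step of the prior is Boole's volume-preserving map.

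## 1 Introduction

Variational dropout [9, 10] gives the weights $w\in\mathbb R^D$ the prior $p(w)\propto\prod_i|w_i|^{-a}$ with $a=1$; we allow any $a>0$. Let $L$ be the negative log-likelihood plus any smooth penalty, such as weight decay. SGLD [16] targets $p(w)e^{-L(w)}$ by iterating

$$w^{k+1}=T_{B_k,\eta_k}(w^k)+\sqrt{2\eta_k}\,\xi^k,\qquad T_{B,\eta}(w):=w-\eta\nabla L_B(w)-\frac{a\eta}{w},\tag{1}$$

where the division is coordinatewise. The $\xi^k$ are independent standard Gaussian vectors. The minibatches $B_k$ are i.i.d. draws from a finite set, independent of the noise, with $\mathbb E L_B=L$. The steps $\eta_k>0$ are non-increasing with infinite sum, and $w^0$ is a fixed point with no zero coordinate.

Hron, Matthews and Ghahramani [6] showed that for $a=1$ the target generally has infinite mass near $w_i=0$. One would therefore expect small steps to trap the weights at zero, turning (1) into a pruning algorithm. In Section 2 we show that the drift step can barely concentrate probability, however strong the pole. Section 3 gives the main result: the iterates converge to a proper law, which solves a non-local equation. In Section 4 we solve this equation for separable losses and show that the prior can make the weights larger than a flat prior would. Proofs are deferred to Appendix A.

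## 2 The gradient step and Boole's map

We use two assumptions which are standard in the non-convex analysis of SGLD [13].

**(A1)** Each $L_B$ is $C^2$, and its Hessian has operator norm at most $\beta$.

**(A2)** There are $m,b>0$ such that $w\cdot\nabla L(w)\ge m|w|^2-b$ for all $w$.

Both hold for linear regression with a design of full column rank, and for logistic regression with weight decay. They also hold for smooth networks with weight decay whose weights enter through a saturating map such as $R\tanh(w/R)$. Under them, the posterior is proper exactly when $a<1$.

For $L_B=0$, the map $T_{B,\eta}$ acts on each coordinate as $x\mapsto x-a\eta/x$. Boole [3] proved that this map preserves Lebesgue measure, and Aomoto and Forrester [2] extended his identity to hyperplane arrangements. We need an inequality which survives a non-linear coupling of the coordinates.

**Proposition 1.** *Assume (A1) and $\eta\beta<1$, and write $T=T_{B,\eta}$. Then $\det\nabla T>0$ off the coordinate hyperplanes, and for every $y\in\mathbb R^D$,*

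$$\sum_{w:\,T(w)=y}\frac1{\det\nabla T(w)}\le(1-\eta\beta)^{-D}.\tag{2}$$

The left side is the density obtained by pushing Lebesgue measure through $T$. The right side is the bound one would get with no prior at all. The proof assigns a box in the unit cube to each preimage and shows that the boxes are disjoint.

Informally, the prior pulls a weight towards zero, but a weight within $a\eta/r$ of zero is thrown to a distance of about $r$ or more. This happens with probability of order $\eta/r$ per step, and a unit of time contains $1/\eta$ steps. Reducing the step size thus leaves the rate of large jumps unchanged.

## 3 A proper limit for an improper posterior

Let $H^1$ be the space of square-integrable functions on $\mathbb R^D$ with square-integrable gradient. For $f\in H^1$, write $f_i^\circ(w)$ for the value (trace) of $f$ with $w_i$ set to zero, and define

$$\delta_if:=\frac{f-f_i^\circ}{w_i},\qquad \delta f:=(\delta_1f,\dots,\delta_Df).$$

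Denote the density of $w^k$ by $\rho_k$.

**Theorem 2.** *Assume (A1) and (A2), and let $a>0$. Exactly one probability density $\rho_\star\in H^1$ satisfies*

$$\operatorname{div}\big(\nabla\rho_\star+\rho_\star\nabla L+a\,\delta\rho_\star\big)=0\tag{3}$$

*in the sense of distributions. For every $\varepsilon>0$ there is $\eta_*>0$ such that, for every initial point and every schedule with $\lim_k\eta_k<\eta_*$,*

$$\limsup_{k\to\infty}\|\rho_k-\rho_\star\|_1\le\varepsilon .$$

*In particular, $\rho_k\to\rho_\star$ in total variation whenever $\eta_k\to0$.*

The Fokker–Planck equation of the Langevin diffusion has $\rho/w_i$ in place of $\delta_i\rho$. Away from the hyperplane $w_i=0$,

$$\partial_i\delta_i\rho=\partial_i(\rho/w_i)+\rho_i^\circ/w_i^2 .$$

Equation (3) therefore has an extra source term, which redistributes mass from the hyperplane with an inverse-square profile. The operator $\partial_i\delta_i$ is known in probability as the generator of the Azéma martingale [4].

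Hobert and Casella [5] showed that Gibbs output for an improper posterior can look reasonable even though the chain is not positive recurrent. Here the law really converges, so longer runs, smaller steps and restarts all lead to the same answer. Truncating the prior behaves differently: the resulting posteriors can depend on how the truncation is removed [7].

For sufficiently regular proper targets, SGLD with vanishing steps is consistent [15]. Euler schemes with a cut-off also converge for singular drifts that satisfy a subcritical integrability condition [8], which $1/w$ violates. Known failures include transience at a fixed step size [14] and non-convergence for irregular diffusion coefficients [1]; see [12] for a review of rough targets. We know of no earlier identification of the limit of (1).

## 4 Properties of the limit

The limit has a closed form whenever the loss separates, and so always when $D=1$.

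**Proposition 3.** *Assume (A1), (A2) and $L(w)=\sum_iL_i(w_i)$. Then*

$$\rho_\star(w)\propto\prod_{i=1}^D\int_0^1t^{a-1}e^{L_i(tw_i)-L_i(w_i)}\,dt.\tag{4}$$

*For $D=1$ and $L(w)=w^2/2$, this is the law of $Z/\sqrt U$, where $Z\sim\mathcal N(0,1)$ and $U\sim\mathrm{Beta}(1/2,a/2)$ are independent. If also $a=1$, then*

$$\rho_\star(w)=\sqrt{\frac2{\pi^3}}\;\frac{D_+(\sqrt u)}{\sqrt u},\qquad u=\frac{w^2}2,\tag{5}$$

*where $D_+(x)=e^{-x^2}\int_0^xe^{s^2}ds$ is the Dawson integral.*

The last case is a single observation $y\sim\mathcal N(w,1)$ equal to zero. Variational dropout prunes this weight. SGLD instead returns a draw from the flat-prior posterior multiplied by a factor greater than one, and the factor increases stochastically with $a$.

The ratio in (5) is exactly the gradient of the pseudo KL divergence in [6, Remark 1]. The reason is that $x\rho_\star(x)/\rho_\star(0)$ and $\frac d{dx}\mathbb E\log|x+Z|$ both solve $g'+xg=1$ with $g(0)=0$.

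**Remark 1.** *No prior, proper or improper, has $\rho_\star$ as its posterior for all $y$ in this model. Otherwise the limit for $y=1$ would be proportional to $e^w$ times (5), which is not integrable.*

The lack of sparsity and the heavy tails persist for general losses.

**Proposition 4.** *Assume (A1) and (A2), and let $w\sim\rho_\star$. For every $r>0$,*

$$\frac1D\sum_{i=1}^D\mathbb P(|w_i|\le r)\le r\sqrt\beta.\tag{6}$$

*Moreover, $\liminf_{R\to\infty}R\,\mathbb P(|w|\ge R)>0$, and hence $\mathbb E|w|=\infty$.*

Inequality (6) bounds the expected fraction of weights removed by thresholding at $r$, and it involves neither $a$ nor $D$. For $a<1$, the true posterior is proper, has all moments, and gives $\{|w_i|\le r\}$ probability of order $r^{1-a}$. SGLD with vanishing steps is thus inconsistent for these proper targets.

Finally, we return to logistic regression, which [6] used to exhibit infinite mass in the tails.

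**Proposition 5.** *Assume (A1), that $\nabla L$ is bounded, and that $\eta_k\to0$. Then for every $a>0$ and $R>0$,*

$$\frac{\sum_{k\le n}\eta_k\,\mathbb P(|w^k|\le R)}{\sum_{k\le n}\eta_k}\longrightarrow0 .$$

This applies to logistic regression without weight decay on any data set. For example, take one input $x=1$ observed once with each label. The likelihood has exponential tails, so the posterior can diverge only at the origin, and it is proper if $a<1$. Yet the step-weighted averages used for inference [15, 16] lose all their mass to infinity.

## 5 Conclusion

Under (A1) and (A2), SGLD with the log-uniform prior has a proper limit, given by (3). Convergence of the sampler is therefore no evidence that the posterior exists, and for weaker poles it is no evidence that the posterior has been found. Our results concern the update (1) in exact arithmetic, without clipping or a Metropolis correction. They give no rate of convergence, and (A1) excludes ReLU and unconstrained deep networks. Logarithmic poles, such as that of the horseshoe prior, are a natural next case.

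## A Proofs

*Notation and standard facts.* We assume (A1) throughout. We write $\|\cdot\|$ for the $L^2$ norm, $e^{\eta\Delta}$ for convolution with $\mathcal N(0,2\eta I)$, and $\bar\eta$ for a sufficiently small constant. Positive constants $c,C$ may change from line to line and do not depend on the schedule or the initial point. Put

$$\mathcal E(f,\phi):=\int(\nabla f+f\nabla L+a\,\delta f)\cdot\nabla\phi,\qquad\chi_R(w):=\prod_i(1-w_i^2/R^2)_+ .$$

Equation (3) means that $\mathcal E(\rho_\star,\phi)=0$ for all $\phi\in C_c^\infty$. For $f\in H^1$, $\chi\in\{1,\chi_R\}$ and $\lambda>0$,

$$\|\chi\,\delta_if\|\le2\|\chi\,\partial_if\|,\qquad\int\delta_if\,\partial_if=\tfrac12\|\delta_if\|^2,\qquad\|f\|^2\le\lambda^{-1}\|\nabla f\|^2+C_\lambda\|f\|_1^2.\tag{7}$$

The first is Hardy's inequality. It follows from Minkowski's inequality, because $\delta_if=\int_0^1(\partial_if)(\dots,tw_i,\dots)\,dt$ and $\chi$ is non-increasing in $|w_i|$. The second follows from $\partial_if=\partial_i(w_i\delta_if)$ by integration by parts and density. The third is a form of Nash's inequality [11].

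*Proof of Proposition 1.* Put $\gamma=1-\eta\beta$, $\kappa=a\eta/\gamma$ and $q(x)=x^2/(x^2+\kappa)$. Then

$$T(w)=\gamma(w-\kappa/w)+\eta(\beta w-\nabla L_B(w)),$$

and the last term is the gradient of a convex function. Hence $\nabla T\succeq\gamma\operatorname{diag}(1/q(w_i))$, which gives $0<1/\det\nabla T(w)\le\gamma^{-D}\prod_iq(w_i)$.

Assign to $w$ the box in $(0,1)^D$ whose $i$th side is $(0,q(w_i))$ if $w_i>0$, and $(1-q(w_i),1)$ if $w_i<0$. Suppose that $T(w)=T(w')$ with $w\ne w'$. Gradients of convex functions are monotone, so

$$0=(T(w)-T(w'))\cdot(w-w')\ge\gamma\sum_i(w_i-w_i')^2\Big(1+\frac\kappa{w_iw_i'}\Big).$$

Thus $-\kappa\le w_iw_i'<0$ for some $i$. The inequality $|w_iw_i'|\le\kappa$ is equivalent to $q(w_i)+q(w_i')\le1$, so the two boxes have disjoint $i$th sides. The boxes of the preimages of $y$ are therefore disjoint, and their volumes $\prod_iq(w_i)$ sum to at most one. $\square$

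For $\eta\le\bar\eta$, one step of (1) acts on densities by $Q_\eta=e^{\eta\Delta}P_\eta$, where

$$P_\eta f(y)=\mathbb E_B\sum_{w:\,T_{B,\eta}(w)=y}\frac{f(w)}{\det\nabla T_{B,\eta}(w)} .$$

By (2) and Jensen's inequality, every convex $\Theta$ with $\Theta(0)=0$ satisfies

$$\Theta(\gamma^DP_\eta f)\le\gamma^DP_\eta\Theta(f).\tag{8}$$

Take $\Theta(s)=s^2$ and integrate. Combining the result with $e^{2\eta|\omega|^2}\ge1+2\eta|\omega|^2$ in Fourier space gives

$$\|Q_\eta f\|^2+2\eta\|\nabla Q_\eta f\|^2\le\|P_\eta f\|^2\le(1+C_1\eta)\|f\|^2.\tag{9}$$

A *run* is a sequence $u_{k+1}=Q_{\eta_k}u_k$ in $L^2$ whose steps are non-increasing, at most $\bar\eta$, and of infinite sum. We set $u(t)=u_k$ for $\sum_{j<k}\eta_j\le t<\sum_{j\le k}\eta_j$. Summing (9) and using $\eta_{k+1}\le\eta_k$ gives

$$\sum_{k=j+1}^n\eta_k\|\nabla u_k\|^2\le\|u_j\|^2+C_1\sum_{k=j}^{n-1}\eta_k\|u_k\|^2.\tag{10}$$

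Let $V(w)=(1+|w|^2)^{1/4}$, and define

$$v_k=\int V\rho_k,\qquad h_k=-\int\rho_k\log\rho_k,\qquad I_k=\int|\nabla\rho_k|^2/\rho_k .$$

For $k\ge1$, Gaussian smoothing makes $\rho_k$ and its marginals bounded, and $I_k$ finite. Since $|x|^{-1/2}$ is locally integrable, induction shows that $v_k$ is finite, and hence so is $h_k$. If $M_{k,i}$ is the supremum of the $i$th marginal density, then

$$\sum_iM_{k,i}\le\tfrac12\sum_i\|\partial_i\rho_k\|_1\le\tfrac12\sqrt{DI_k}.\tag{11}$$

**Lemma 1.** *There is $C_0$ with the following property. If $\lim_k\eta_k<\bar\eta$, then for all large $k$ we have $\|\rho_k\|\le C_0$ and*

$$h_{k+1}\ge h_k+D\log(1-\beta\eta_k)+\eta_kI_{k+1}.\tag{12}$$

*Under (A2), also $v_k\le C_0$ for all large $k$.*

*Proof.* Combine (9) with Nash's inequality for $\lambda=C_1$. The numbers $x_k=\|\rho_k\|^2-2C_\lambda$ then satisfy $(1+2C_1\eta_k)x_{k+1}\le(1+C_1\eta_k)x_k$. Hence $\limsup_kx_k\le0$.

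Write $w^{k+1}=X+\sqrt{2\eta_k}\,\xi^k$. By (8) with $\Theta(s)=s\log s$, the entropy $h(X)$ is at least $h_k+D\log(1-\beta\eta_k)$. The difference $h_{k+1}-h(X)$ is the mutual information between $\xi^k$ and $w^{k+1}$. The KL divergence of any law from $\mathcal N(0,I)$ is at least half the squared norm of its mean. Since $\mathbb E[\xi^k\mid w^{k+1}]=-\sqrt{2\eta_k}\,\nabla\log\rho_{k+1}(w^{k+1})$, the mutual information is at least $\eta_kI_{k+1}$. This proves (12).

Now assume (A2). Expanding the square in (1), with $s_i=2a^2\eta_k^2/(w_i^k)^2$, gives

$$\mathbb E\big[1+|w^{k+1}|^2\mid w^k\big]\le(1-m\eta_k)(1+|w^k|^2)+C\eta_k+\sum_is_i .$$

Apply Jensen's inequality, and use $(A+s)^{1/4}\le A^{1/4}+\min(s,s^{1/4})$ for $A\ge1/2$. Direct integration gives $\mathbb E\min(s_i,s_i^{1/4})\le6\sqrt2\,a\eta_kM_{k,i}$. By (11),

$$v_{k+1}\le(1-c\eta_k)v_k+C\eta_k(1+\sqrt{I_k}).$$

Put $F_k=v_k-h_k+\eta_{k-1}I_k$. By (12) and $(1-c\eta_k)\eta_{k-1}\ge\eta_k/2$,

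$$F_{k+1}-(1-c\eta_k)F_k\le\eta_k\big(-ch_k+C+C\sqrt{I_k}-I_k/2\big)\le C\eta_k,$$

where the last step uses $-h_k\le\log\|\rho_k\|^2$. Thus $\limsup_kF_k\le C$. Gibbs' inequality gives $h_k\le v_k/2+\log\int e^{-V/2}$, so $v_k\le2F_k+C$. $\square$

**Lemma 2.** *Fix $\phi\in C_c^\infty$. As $\eta\to0$, uniformly over $f\in H^1$,*

$$\int(Q_\eta f-f)\phi=-\eta\,\mathcal E(f,\phi)+o(\eta)\|f\|_{H^1}.$$

*Proof.* Write

$$\phi(T_{B,\eta}w)-\phi(w)=-\eta\nabla L_B\cdot\nabla\phi+\sum_i\big[\phi(w-a\eta e_i/w_i)-\phi(w)\big]+\mathcal R(w).$$

For small $\eta$, every term vanishes outside a fixed cube. A mixed difference of $\phi$ involving two shifts $z,z'$ is at most $C\min(1,|z|)\min(1,|z'|)$ in size. With $r_i=\min(1,\eta/|w_i|)$, it follows that

$$|\mathcal R|\le C\Big(\eta^2+\eta\sum_ir_i+\sum_{i<j}r_ir_j\Big).$$

By Sobolev embedding, choose $p\in(1,2)$ with $H^1\subset L^{p/(p-1)}$. Then $\|\mathcal R\|_p=O(\eta^{2/p})$, so $\int f\mathcal R=o(\eta)\|f\|_{H^1}$.

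For the $i$th summand, freeze the other coordinates, let $g$ be the restriction of $f$ to the resulting line, and put $\kappa=a\eta$. By Fubini's theorem,

$$\int g(x)[\phi(x-\kappa/x)-\phi(x)]\,dx=\int\phi'(y)J(y)\,dy,\qquad J(y)=\int g(x)\big[1_{x-\kappa/x>y}-1_{x>y}\big]dx.$$

For $y>0$, let $r\in(0,\sqrt\kappa)$ solve $r(r+y)=\kappa$. Then $\{x:x-\kappa/x>y\}=(-r,0)\cup(y+r,\infty)$, and so

$$-\frac{J(y)}\kappa=\frac1r\int_0^r\frac1{y+r}\int_{s-r}^{s+y}g'(x)\,dx\,ds .$$

Each inner interval contains $[0,y]$, and $\delta g(y)$ is the mean of $g'$ over $[0,y]$. Cauchy–Schwarz gives

$$\Big|\frac{J(y)}\kappa+\delta g(y)\Big|\le\|g'\|\Big(\frac1{|y|}-\frac1{|y|+\sqrt\kappa}\Big)^{1/2}.$$

The same bound holds for $y<0$ by reflection. The last factor tends to zero in $L^1_{\rm loc}$ by dominated convergence. Integrating over the other coordinates and averaging over $B$ yields

$$\int(P_\eta f-f)\phi=-\eta\int(f\nabla L+a\,\delta f)\cdot\nabla\phi+o(\eta)\|f\|_{H^1}.$$

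Finally, $\int(Q_\eta f-P_\eta f)\phi=\eta\int P_\eta f\,\Delta\phi+O(\eta^2)\|f\|$. Applying the preceding display to $\Delta\phi$ replaces $P_\eta f$ here by $f$, at a cost of $O(\eta^2)\|f\|_{H^1}$. $\square$

A *solution* with initial value $f\in L^2$ is a function $u\in L^\infty_{\rm loc}([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$ such that

$$\int u(t)\phi=\int f\phi-\int_0^t\mathcal E(u(s),\phi)\,ds\qquad\text{for all }t\ge0,\ \phi\in C_c^\infty.\tag{13}$$

By (7), $\mathcal E$ is a bounded form on $H^1\times H_0^1(K)$ for every open cube $K$. The usual chain rule for weak solutions, obtained by mollifying in time, therefore applies. If $\Psi$ is $C^2$ with bounded second derivative on a closed interval containing the values of $u$, then $\int\chi_R^2\Psi(u)$ is absolutely continuous in $t$, and

$$\frac d{dt}\int\chi_R^2\Psi(u)=-\mathcal E\big(u,\chi_R^2\Psi'(u)\big).\tag{14}$$

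**Lemma 3.** *Each $f\in L^2$ has exactly one solution, denoted $S_tf$. Let $u^{(n)}$ be runs whose first steps tend to zero and whose initial values converge weakly in $L^2$ to $f$. Then $u^{(n)}(t_n)\to S_tf$ weakly whenever $t_n\to t$. In particular, $S_t$ is linear and positive, and $\int S_tf\le\int f$ for $f\ge0$.*

*Proof.* For uniqueness, take $f=0$ and $\Psi(s)=s^2/2$ in (14). The part of $\mathcal E(u,\chi_R^2u)$ that contains $L$ equals

$$\tfrac12\int u^2(\nabla L\cdot\nabla\chi_R^2-\chi_R^2\Delta L),$$

which is at most $C\|u\|^2$ in size, uniformly in $R\ge1$. As $R\to\infty$, the remaining part tends to $\|\nabla u\|^2+\frac a2\|\delta u\|^2\ge0$ by (7). Hence $\|u(t)\|^2\le C\int_0^t\|u\|^2$, and $u=0$.

By (9) and (10), on bounded time intervals the runs are bounded in $L^\infty L^2$ and, after their first step, in $L^2H^1$. The first step changes $\int u^{(n)}\phi$ by $o(1)$, because $\phi\circ T_{B,\eta}\to\phi$ and $e^{\eta\Delta}\phi\to\phi$ in $L^2$. Summing Lemma 2 over the remaining steps gives (13) up to an error which is $o(1)$, locally uniformly in time.

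Pass to a weakly convergent subsequence. Then $\int u^{(n)}(t)\phi$ converges locally uniformly in $t$, and the limit is a solution. Uniqueness gives convergence of the whole sequence. The stated properties of $S_t$ are inherited from $Q_\eta$. $\square$

The next two lemmas adapt Nash's logarithmic lower bound [11] to the non-local term.

**Lemma 4.** *Let $u\ge0$ be a solution, and put $\ell=\log(u+\varepsilon)$ and $\chi=\chi_R$. Then*

$$\frac d{dt}\int\chi^2\ell\ge\tfrac12\|\chi\nabla\ell\|^2-C_R,$$

*where $C_R$ does not depend on $u$ or on $\varepsilon>0$.*

*Proof.* For smooth $u\ge0$ we have $\partial_i\delta_iu=(u_i^\circ-u+w_i\partial_iu)/w_i^2$. Concavity of the logarithm gives $\partial_i\delta_iu/(u+\varepsilon)\ge\partial_i\delta_i\ell$. Multiplying by $\chi^2$ and integrating by parts,

$$-\int\delta u\cdot\nabla\frac{\chi^2}{u+\varepsilon}\ge-2\int\chi\,\delta\ell\cdot\nabla\chi .$$

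This extends to non-negative $u\in H^1$ by density. By Hardy's inequality, the right side is at least $-C_R\|\chi\nabla\ell\|$. The other terms in (14) are

$$\|\chi\nabla\ell\|^2-2\int\chi\nabla\chi\cdot\nabla\ell-\int\frac u{u+\varepsilon}\nabla L\cdot(2\chi\nabla\chi-\chi^2\nabla\ell).$$

The total is at least $\|\chi\nabla\ell\|^2-C_R(1+\|\chi\nabla\ell\|)$, and Young's inequality completes the proof. $\square$

**Lemma 5.** *Let $\Omega$ be a non-empty, tight, $L^2$-bounded set of probability densities with $S_t\Omega=\Omega$ for all $t\ge0$. Then $\Omega$ has exactly one element.*

*Proof.* Suppose that $\Omega$ has $L^1$ diameter $d>0$. Constants in this proof may depend on $\Omega$. Take $f,g\in\Omega$ with $\|f-g\|_1\ge d/2$, and put $u^\pm(t)=S_t(f-g)_\pm$. Then $0\le u^+\le S_tf$ and $0\le u^-\le S_tg$.

The operator $S_t$ conserves the mass of $f$, and cannot increase that of either $(f-g)_+$ or $f-(f-g)_+$. It therefore conserves both. The same argument applies to $g$, so $\int u^\pm(t)=\|f-g\|_1/2\ge d/4$.

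Let $u$ be either of $u^\pm$. By tightness, there is $R$ such that $u(t)$ has mass at least $d/8$ in $[-R/2,R/2]^D$. Let $\nu$ be the probability measure with density proportional to $\chi_R^2$. The $L^2$ bound and Cauchy–Schwarz give $\theta>0$ with $\nu\{u(t)\ge\theta\}\ge\theta$. Both $R$ and $\theta$ are independent of $f,g,t$.

For $\varepsilon\le1$, put $z(t)=\log\theta-\int\log(u(t)+\varepsilon)\,d\nu$. The $\nu$-variance of $\log(u+\varepsilon)$ is at least $\theta z_+^2$. The measure $\nu$ is a product of one-dimensional log-concave laws, so it satisfies a Poincaré inequality. Lemma 4 now gives $z'\le C-cz_+^2$. Comparison with $\sqrt{C/c}+1/(ct)$ bounds $z(1)$ above, independently of $z(0)$ and $\varepsilon$.

Since $\log(u+\varepsilon)\le u$, letting $\varepsilon\to0$ yields $\int(\log u(1))_-\,d\nu\le C$. By Markov's inequality, each of $u^\pm(1)$ is at least $e^{-3C}$ on a set of $\nu$-measure at least $2/3$. These sets overlap in $\nu$-measure at least $1/3$, so

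$$\|S_1f-S_1g\|_1=\|f-g\|_1-2\int\min(u^+(1),u^-(1))\le d-c .$$

Pairs at distance below $d/2$ remain so under $S_1$. Thus $S_1\Omega=\Omega$ has diameter less than $d$, a contradiction. $\square$

*Proof of Theorem 2.* Call a run of probability densities *settled* if $\|u_k\|\le C_0$ and $\int Vu_k\le C_0$ for every $k$. By Lemma 1, any SGLD sequence with $\lim_k\eta_k<\bar\eta$ is settled once finitely many terms are discarded.

Consider sequences $u^{(n)}(t_n)$ in which the runs are settled, their first steps tend to zero, and $t_n\to\infty$. Let $\Omega$ be the set of all their weak $L^2$ limit points. It is non-empty and consists of probability densities obeying the same two bounds. Restarting the runs at time $t_n$ and applying Lemma 3 gives $S_t\Omega\subset\Omega$. Restarting at $t_n-t$, along a weakly convergent subsequence, gives $\Omega\subset S_t\Omega$.

By Lemma 5, $\Omega=\{\rho_\star\}$. The solution $S_t\rho_\star$ is constant, so $\rho_\star$ lies in $H^1$ and satisfies (3). Any probability density $\tilde\rho\in H^1$ satisfying (3) is also fixed by $S_t$. Lemma 5 applied to $\{\rho_\star,\tilde\rho\}$ shows that $\tilde\rho=\rho_\star$.

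Every sequence $u^{(n)}(t_n)$ as above thus converges weakly to $\rho_\star$. To strengthen the convergence, fix $\tau\in(0,1)$. By (10), there are $s_n\in[t_n-\tau,t_n]$ with $\|\nabla u^{(n)}(s_n)\|^2\le C/\tau$. The sequence $u^{(n)}(s_n)$ also converges weakly to $\rho_\star$. It converges in $L^1$ by Rellich's theorem and tightness, and then in $L^2$ by Nash's inequality. By (9),

$$\limsup_n\|u^{(n)}(t_n)\|\le e^{C\tau}\|\rho_\star\|.$$

Letting $\tau\to0$ shows that $u^{(n)}(t_n)\to\rho_\star$ in $L^2$, and hence in $L^1$ by tightness.

If the convergence claim failed for some $\varepsilon$, then for each $n$ there would be an SGLD sequence with $\lim_k\eta_k<1/n$ and $\|\rho_k-\rho_\star\|_1>\varepsilon$ infinitely often. The tails of these sequences would contradict the preceding paragraph. $\square$

*Proof of Proposition 3.* Fix $i$ and put $f(x)=\int_0^1at^{a-1}e^{L_i(tx)-L_i(x)}dt$. This function is positive and $C^1$, with $f(0)=1$. Differentiating

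$$|x|^ae^{L_i(x)}f(x)=\int_0^{|x|}as^{a-1}e^{L_i(s\operatorname{sgn}x)}ds$$

gives $f'+L_i'f+a(f-f(0))/x=0$.

By (A2), $L_i(x)-L_i(tx)\ge c(1-t)x^2$ for all $t\in[0,1]$ once $|x|$ is large. Hence $f=O(x^{-2})$, and the differential equation gives $f'=O(|x|^{-1})$. The product (4) therefore lies in $L^1\cap H^1$, and it makes every component of the vector field in (3) vanish. Theorem 2 identifies it with $\rho_\star$.

For $L(w)=w^2/2$, formula (4) is a mixture of centred Gaussians with precision $U=1-t^2$. The mixing density of $t$ is proportional to $t^{a-1}(1-t^2)^{-1/2}$, so $U\sim\mathrm{Beta}(1/2,a/2)$. For $a=1$ we have $\int_0^1e^{-(1-t^2)u}dt=D_+(\sqrt u)/\sqrt u$. Its integral over $w$ is $\sqrt{2\pi}\cdot\pi/2$, which gives (5). $\square$

**Lemma 6.** *Let $f\in H^1\cap L^1$ be a non-negative, non-zero solution of (3), and put $A_R=\{R\le\max_i|w_i|\le2R\}$. Then*

$$\liminf_{R\to\infty}\int_{A_R}(1+|\nabla L|)f>0 .$$

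*Proof.* We first show that the trace $f_1^\circ$ is not zero. If it were, $\ell=\log(f+\varepsilon)$ would satisfy $\delta_1\ell=\log(1+f/\varepsilon)/w_1$. Lemma 4, applied to the constant solution $f$, and Hardy's inequality bound $\|\chi_R\delta_1\ell\|$ uniformly in $\varepsilon$. Letting $\varepsilon\to0$ would force $f=0$ on every cube.

Now choose a smooth even function $\zeta$, non-increasing in $|x|$, which equals one on $[-1,1]$ and zero outside $[-2,2]$. For $\phi(w)=\prod_i\zeta(w_i/R)$, the equation $\mathcal E(f,\phi)=0$ reads

$$a\sum_i\int f_i^\circ\,\frac{-\partial_i\phi}{w_i}=\int f\Big(\Delta\phi-\nabla L\cdot\nabla\phi-a\sum_i\frac{\partial_i\phi}{w_i}\Big).$$

Every term on the left is non-negative. The first equals

$$\frac aR\int\frac{-\zeta'(x)}x\,dx\int_{\mathbb R^{D-1}}f_1^\circ\prod_{j>1}\zeta(w_j/R),$$

which is at least $c/R$ for large $R$, with $c>0$ depending on $f$. The right side is at most $(C/R)\int_{A_R}(1+|\nabla L|)f$. $\square$

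*Proof of Proposition 4.* Take any schedule with $\eta_k\to0$. The entropies $h_k$ are bounded above, by Lemma 1 and Gibbs' inequality. Summing (12) therefore gives $\liminf_kI_k\le\beta D$. By (11),

$$\frac1D\sum_i\mathbb P(|w_i^k|\le r)\le r\sqrt{I_k/D},$$

and Theorem 2 yields (6). The tail bound follows from Lemma 6, because $1+|\nabla L|\le CR$ on $A_R$ for $R\ge1$. $\square$

*Proof of Proposition 5.* Discard finitely many terms so that $\eta_k\le\bar\eta$ and $\|\rho_k\|\le C_0$; this part of Lemma 1 does not use (A2). By (10), the averages

$$\bar\rho_n=\frac{\sum_{k\le n}\eta_k\rho_k}{\sum_{k\le n}\eta_k}$$

are bounded in $H^1$. Sum Lemma 2 over $k\le n$ and divide by $\sum_{k\le n}\eta_k$. The left side telescopes and tends to zero. The averaged error tends to zero by (10), Cauchy–Schwarz and $\eta_k\to0$. Thus $\mathcal E(\bar\rho_n,\phi)\to0$ for every $\phi\in C_c^\infty$.

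Every weak $H^1$ limit point $f$ of $\bar\rho_n$ is therefore a non-negative integrable solution of (3). Since $\nabla L$ is bounded, $\int_{A_R}(1+|\nabla L|)f\to0$, and Lemma 6 forces $f=0$. Hence $\bar\rho_n\to0$ weakly, and its integral over any ball tends to zero. $\square$
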